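\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Vs}{V^{\rm s}}

\begin{document}

\title{The Cost of Pricing on the Data Stock Alone\\ in a Two-Sided Data Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bo, Yang and Huang (2026) showed that a platform whose data depreciate exponentially can price optimally as a function of its current data stock. We study how far this extends to a general nonincreasing Lipschitz freshness curve $k$. We work in a limit with many small providers, a vanishing discount rate, and vanishing Brownian noise that dominates the arrival noise. We assume that every stock level below capacity can be reached. In this limit, no Borel function of the stock earns more than the best steady state. That profit is optimal if $k$ is exponential, or if the elasticity of provider arrivals with respect to the stock lies in $[0,1]$. Both conditions are sharp. Every other curve fails in some market, and under any finite shelf life so does every other arrival intensity. For uniform privacy losses and elasticities between $0$ and $\beta\in(1,2)$, we find the worst-case factor by which privacy losses must fall for stock-based pricing to match the optimum. Up to constants depending only on $\beta$, it equals $\int k^{2-\beta}\int k^{\beta}$. For each such $\beta$, we construct markets with two depreciation rates in which every stock-based price earns an arbitrarily small share of the optimal profit.

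\medskip
\noindent{\bf Keywords:} Dynamic pricing, data platform, data freshness, network effects, feedback control, Volterra equation.
\end{abstract}

\section{Introduction}

A data platform buys records, pools them, and sells products built on the pool. A sale does not use up the records, so the pool shrinks through ageing, and different records age differently. A traffic reading is stale within the hour, an address remains useful for years, and personal data may have to be erased after a fixed time. \cite{V22} measure the loss of value with age and question the use of a single exponential factor to describe it. A large pool may also attract further providers. It is then unclear whether the size of the pool is enough information for setting prices.

\cite{BYH26} model such a platform as a controlled jump-diffusion. Providers arrive at a rate that depends on the stock and sell when the posted price covers their privacy loss. The stock depreciates at one exponential rate. Their verification theorem gives optimal prices that are functions of the current stock, and their numerical study describes a platform that grows and then settles into maturity. With any other depreciation law the stock is no longer a Markov state. A price that depends only on the stock can still be used, however, and the question is how much it loses.

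With general depreciation, the model is a controlled nonlinear Hawkes process. \cite{KT25} approximate related control problems by Markov problems in higher dimension. \cite{BMY26} compare, numerically, learned policies that see the current state with policies that also see the memory. To our knowledge, neither a lower bound against all current-state policies nor the order of their loss has been established.

Cycles have a long history in deterministic control. Optimal paths with one state variable are monotone (\cite{H87}). Non-exponential depreciation or a second state variable can produce oscillations, as in vintage capital (\cite{BR91}), addiction (\cite{DF93}) and advertising (\cite{F92}). \cite{BFG73} give a frequency test for when periodic operation beats a steady state. In the other direction, \cite{L73} showed that bounded solutions of scalar Volterra equations with a nonincreasing kernel and a continuous nonlinearity become slowly varying; see also \cite{GLS90}. We use both the frequency test and the idea behind Londen's theorem.

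This paper keeps the market of \cite{BYH26} and lets a record of age $t$ count for $k(t)$ units. All results concern the large-market, small-noise, patient limit of Assumption~\ref{ass}, which also requires every stock level below capacity to be reachable. Stock-based pricing earns exactly the best steady-state profit in this limit, even if the pricing rule is discontinuous and is tuned to the market size (Theorem~\ref{thm:steady}). This is optimal when $k$ is exponential or the elasticity of provider arrivals lies in $[0,1]$. The exponential is the only curve for which it is optimal in all markets. Under any finite shelf life, the condition on the elasticity is necessary for optimality with all profit functions and privacy distributions (Theorem~\ref{thm:exact}).

Our main result measures the loss. Suppose that privacy losses are uniform and the elasticity lies in $[0,\beta]$, where $1<\beta<2$. Let $G(k,\beta)$ be the factor by which privacy losses must be reduced, in the worst case, for stock-based pricing to match the original optimum. Theorem~\ref{thm:order} shows that, for every admissible curve,
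\[
\frac{(2-\beta)^2}{12}\int_0^\infty k^{2-\beta}\int_0^\infty k^{\beta}\ \le\ G(k,\beta)\ \le\ C_\beta\int_0^\infty k^{2-\beta}\int_0^\infty k^{\beta}.
\]
The factor can be infinite for power-law curves. With two exponential rates, a saturating revenue and any $\beta\in(1,2)$, almost the entire profit can be lost (Theorem~\ref{thm:example}). The better policy is a periodic campaign. It builds up the stock quickly, buys heavily while the large stock attracts providers, and then lives off the durable part. It passes each stock level twice with very different prices, which a function of the stock cannot do.

Two steps of the proof need new estimates. The deterministic convergence argument does not apply to a discontinuous rule under noise, so we derive an energy inequality that is uniform over all Borel rules. It comes from an exponential test function, in the spirit of \cite{D87}, built from a Riccati equation. The upper bound on $G$ rests on a convolution inequality whose weight depends on the convolution itself.

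Section~\ref{sec:model} sets up the model. Section~\ref{sec:stock} computes the profit of stock-based pricing, and Section~\ref{sec:exact} gives the conditions for its optimality. Section~\ref{sec:order} proves the two-sided bound. Section~\ref{sec:examples} contains the examples.

\section{Problem Formulation}\label{sec:model}

Consider a sequence of markets indexed by their size $n$. A filtered probability space satisfying the usual conditions carries a Brownian motion $W$ and a Poisson random measure $\mathcal N(ds,dy,dz)$ with compensator $ds\,\nu(dy)\,dz$.

$\bullet$ \textbf{Data acquisition:} Providers arrive with intensity $n\lambda(X_{t-})$, where $X$ is the stock. Each holds a batch of size $Y/n$ with $Y\sim\nu$, and accepts the unit price $p_t$ with probability $\mu(p_t)$. Here $\mu$ is the distribution function of privacy losses. We use the mean inflow $a_t=\lambda(X_{t-})\mu(p_t)$ as the control. Cumulative purchases and the stock are
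\begin{equation}\label{state}
A_t=\frac1n\int_0^t\!\!\int_{\R_+^2} y\,{\bf 1}_{\{z\le na_s\}}\,\mathcal N(ds,dy,dz),\qquad
X_t=\int_0^t k(t-s)\,(dA_s+\sigma_n\,dW_s).
\end{equation}
For $k(t)=e^{-t}$, this is the state equation of \cite{BYH26} with unit depreciation rate and zero initial stock. When $\nu$ has mean one, the expected rate of payment is $c(X_{t-},a_t)$, where
\[
c(x,a):=\lambda(x)\,\Gamma\big(a/\lambda(x)\big),\qquad \Gamma(u):=u\,\mu^{-1}(u).
\]

$\bullet$ \textbf{Data monetization:} Sales do not affect $X$. The selling price is therefore optimized pointwise, whatever $k$ is, and the optimum is a function of the stock. We write $r(x)$ for the resulting revenue rate net of operating cost. Every bounded continuous $r$ arises in the model of \cite{BYH26}, by taking constant quality, constant operating cost and a suitable consumer intensity.

\begin{assumption}\label{ass}
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\roman{enumi})}
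\item The freshness curve $k:\R_+\to[0,1]$ is nonincreasing and Lipschitz, with $k(0)=1$ and $\int_0^\infty k=1$.
\item The function $\lambda$ is Lipschitz on $\R$, with $\inf\lambda>0$ and $M:=\sup\lambda<\infty$. Moreover, $\lambda(x)>x$ for $0\le x<M$.
\item The function $\mu$ is continuous, with $\mu(0)=0$. Put $\bar p:=\inf\{p:\mu(p)=1\}\le\infty$. On $(0,\bar p)$, $\mu$ is $C^1$, $\mu'>0$, and $p+\mu(p)/\mu'(p)$ is nondecreasing.
\item The function $r$ is continuous with polynomial growth. The law $\nu$ on $\R_+$ has mean one and a finite exponential moment.
\item The discount rates $\rho_n>0$ and volatilities $\sigma_n>0$ satisfy $\rho_n\to0$, $\sigma_n\to0$ and $n\sigma_n^2\to\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}
The normalizations in (i) and (iv) fix the units. Condition (ii) lets the platform grow to any level below its capacity $M$, and it implies $\lambda(M)=M$. Condition (iii) covers uniform and exponential privacy losses. It makes $\Gamma$ convex and $C^1$ on $[0,1)$, and we set $\Gamma(1)=\bar p$. The last limit in (v) says that the Brownian noise dominates the arrival noise. The lower bound on the discount rate in \cite{BYH26} does not hold in this regime, and we do not use their HJB theory.
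\end{remark}

Assumption~\ref{ass} is in force throughout. A \emph{policy} is a predictable process with $0\le a_t\le\lambda(X_{t-})$. It is \emph{stock-based} if $a_t=\alpha(X_{t-})$ for a Borel function $\alpha$, which may depend on $n$. Such a rule determines $X$ uniquely, because the atoms of $\mathcal N$ with $z\le nM$ are locally finite in time and can be treated one by one. For a process $Z$, put
\[
\av{Z}:=\rho_n\int_0^\infty e^{-\rho_nt}\,\E[Z_t]\,dt .
\]
The normalized profit is $\mathcal J_n(a):=\av{r(X)-c(X,a)}$. Let $V_n$ be its supremum over all policies and $\Vs_n$ its supremum over stock-based policies. The best steady-state profit is
\[
\Pi:=\max_{0\le x\le M}\{r(x)-c(x,x)\}.
\]

The function $f:=-k'$ is a bounded probability density. We extend $k$, $f$ and $a$ by zero to negative times and define
\[
\bar X:=k*a,\qquad b:=f*a,\qquad N_t:=A_t-\int_0^ta_s\,ds+\sigma_nW_t,\qquad \zeta_t:=\int_0^tf(t-s)\,dN_s .
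\]
Both $\bar X$ and the mean outflow $b$ take values in $[0,M]$. By Fubini's theorem and its stochastic version,
\begin{equation}\label{dyn}
d\bar X_t=(a_t-b_t)\,dt,\qquad dX_t=(a_t-b_t-\zeta_t)\,dt+dN_t .
\end{equation}
The symbol $o(1)$ refers to $n\to\infty$ with all other parameters fixed. It is uniform over policies and over $t\ge0$.

\begin{lemma}\label{lem:basic}
{\rm(i)} For each $m\ge1$, $\E[|X_t-\bar X_t|^m+|\zeta_t|^m]=o(1)$. If $\varphi$ is continuous on $\R\times[0,M]$ with polynomial growth, then $\av{\varphi(X,a)}=\av{\varphi(\bar X,a)}+o(1)$.

{\rm(ii)} If $(Z_t)_{t\in\R}$ is bounded, then $|\av{Z_{\cdot+s}}-\av{Z}|\le2\rho_n|s|\sup|Z|$. If $Z$ takes values in $[0,M]$, $\Psi$ is continuous and convex on $[0,M]$, and $\kappa\in\{k,f\}$, then $\av{\Psi(\kappa*Z)}\le\av{\Psi(Z)}+o(1)$, uniformly in $Z$.
\end{lemma}

\begin{proof}
The kernels $\kappa\in\{k,f\}$ are bounded and square integrable, and $a\le M$. The exponential supermartingale of $N$ therefore gives, for large $n$ and $|\theta|\le\sqrt n$,
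\[
\log\E\exp\Big(\theta\int_0^t\kappa(t-s)\,dN_s\Big)\le C\theta^2(\sigma_n^2+1/n).
\]
Taking $\theta=\pm1/\sigma_n$ proves the moment bounds. The statement about $\varphi$ follows from them and from uniform continuity on compact sets.

For (ii), the exponential density with rate $\rho_n$ is within $2\rho_n|s|$ of its shift by $s$ in $L^1$. Jensen's inequality gives $\Psi(\kappa*Z)\le\kappa*\Psi(Z)$. The shift bound and dominated convergence in $s$ complete the proof.
\end{proof}

For $j\ge2$, let $\Gamma_j$ equal $\Gamma$ on $[0,1-1/j]$ and continue along its tangent line on $[1-1/j,\infty)$. Define $c_j$ and $\Pi_j$ with $\Gamma_j$ in place of $\Gamma$, and put $\psi_j(x):=\Gamma_j'(x/\lambda(x))$. Since $\Gamma_j\uparrow\Gamma$ on $[0,1]$, compactness gives $\Pi_j\downarrow\Pi$. Lemma~\ref{lem:basic} and the convexity of $c_j$ in $a$ give, for every policy,
\begin{equation}\label{upper}
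\mathcal J_n(a)\le\av{r(\bar X)-c_j(\bar X,a)}+o(1)\le\Pi_j-\av{\psi_j(\bar X)(a-\bar X)}+o(1).
\end{equation}
All our lower bounds on profit come from the next lemma, in which $\Av$ denotes the mean over a period.

\begin{lemma}\label{lem:track}
Let $a^\circ$ be a periodic Borel function on $\R$ with values in $[a_-,a_+]\subset[0,M)$, and suppose that $\lambda>a_+$ on $[a_-,M]$. Put $x^\circ:=k*a^\circ$. For a suitable $\theta<1$, the policy $a_t=\min\{a^\circ(t),\theta\lambda(X_{t-})\}$ satisfies
\[
\mathcal J_n(a)\longrightarrow\Av\big[r(x^\circ)-c(x^\circ,a^\circ)\big].
\]
\end{lemma}

\begin{proof}
Choose $\theta<1$ such that $\theta\lambda(x)>x$ on $[0,a_-]$ and $\theta\lambda\ge a_+$ on $[a_-,M]$. Let $\Psi(x)=(a_--x)^+$, so that $\Psi(a_t)=\Psi(\theta\lambda(X_{t-}))$. By Lemma~\ref{lem:basic},
\[
\av{\Psi(\bar X)-\Psi(\theta\lambda(\bar X))}\le o(1).
\]
The function $\Psi(x)-\Psi(\theta\lambda(x))$ is continuous, positive on $[0,a_-)$, and zero on $[a_-,M]$. Hence $\av{\varphi(\bar X)}\to0$ for every continuous $\varphi$ that vanishes on $[a_-,M]$.

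Taking $\varphi=(a_+-\theta\lambda)^+$ gives $\av{|a-a^\circ|}\to0$. Since $|\bar X-x^\circ|\le k*|a-a^\circ|$, we also have $\av{|\bar X-x^\circ|}\to0$. Only the values of $\Gamma$ on $[0,\theta]$ are used, and $\Gamma$ is continuous there. The claim follows from Lemma~\ref{lem:basic}(i) and the convergence of the discounted mean of a periodic function to $\Av$.
\end{proof}

\section{Stock-Based Pricing}\label{sec:stock}

This section shows that a stock-based rule cannot sustain a cycle. The deterministic reason is as follows. If $a=\alpha(\bar X)$, then $a\bar X'$ is a total derivative and has mean zero. On the other hand, $2a\bar X'=(\bar X')^2+a^2-b^2$, and $b^2$ has a smaller mean than $a^2$. So $\bar X'$ vanishes in the mean. Under noise, $\alpha(X)$ need not be close to $\alpha(\bar X)$, and we need a substitute for the first step.

\begin{lemma}\label{lem:riccati}
Let $v:\R\to[-M,M]$ be Borel, $\sigma>0$ and $\eta\in(0,1]$. Put $w_0=\eta/(M+1)$ and $w_1=2M+2$. The equation
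\begin{equation}\label{riccati}
\tfrac12\sigma^2w'+\tfrac12w^2+vw=\eta\quad\text{a.e.}
\end{equation}
has Lipschitz solutions $w^+$ and $w^-$ on $\R$ with $\pm w^\pm\in[w_0,w_1]$. Let $H(z,y):=\int_z^yw^\pm\ge0$, where the sign is that of $y-z$. For all $z,y,D\in\R$,
\begin{equation}\label{action}
\int_z^yv\ \ge\ 2D(y-z)-\Big(\frac{D^2}{\eta}+\frac12\Big)H(z,y)-\frac{\sigma^2}{2}\log\frac{w_1}{w_0}.
\end{equation}
\end{lemma}

\begin{proof}
The equation forces $w'>0$ near $w=w_0$ and $w'<0$ near $w=w_1$. The solution started from $w_0$ at the point $-j$ thus stays in $[w_0,w_1]$. These solutions increase with $j$ and converge to a solution $w^+$ on $\R$. The reflection $(y,v,w)\mapsto(-y,-v,-w)$ gives $w^-$.

Dividing \eqref{riccati} by $w$ yields
\[
v=\frac\eta w-\frac w2-\frac{\sigma^2}{2}(\log|w|)'.
\]
Integrate this identity and use $\eta/|w|\ge\pm2D-D^2|w|/\eta$ to obtain \eqref{action}.
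\end{proof}

For $h>0$, define
\[
D_t:=\frac{\bar X_{t+h}-\bar X_t}{h}\in[-M,M],\qquad
\omega(h):=M\sup_{0\le s\le h}\|f(\cdot+s)-f\|_{L^1(\R)}.
\]
Then $|b_{t+s}-b_t|\le\omega(h)$ for $0\le s\le h$, and $\omega(h)\to0$ as $h\to0$.

\begin{lemma}\label{lem:energy}
There is a constant $C$, depending only on $M$, with the following property. For fixed $h>0$ and $\eta\in(0,1]$, uniformly over stock-based policies,
\[
\av{bD+D^2}\le\eta/2+C\omega(h)/\eta+o(1).
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_n$, fix $t$, and condition on the information at time $t$. Apply Lemma~\ref{lem:riccati} with $v=\alpha-b_t$. Its construction is measurable in the parameter $b_t$. By \eqref{dyn}, on $[t,t+h]$,
\[
dX_s=(v(X_s)+\xi_s)\,ds+dN_s,\qquad \xi_s:=b_t-b_s-\zeta_s .
\]
For either choice $w=w^\pm$, put $\phi(y)=\exp(\sigma^{-2}\int_{X_t}^yw)$. Equation \eqref{riccati} gives, almost everywhere,
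\[
\frac{\sigma^2}2\phi''+v\phi'=\frac{\eta}{\sigma^2}\phi,\qquad
|\phi'|\le\frac{w_1}{\sigma^2}\phi,\qquad
|\phi''|\le\frac{2(1+Mw_1)}{\sigma^4}\phi .
\]
By Taylor's formula, the contribution of the compensated jumps satisfies
\[
n\alpha(x)\int\Big(\phi\big(x+\tfrac yn\big)-\phi(x)-\tfrac yn\phi'(x)\Big)\nu(dy)\le\frac{\epsilon_n}{\sigma^2}\phi(x),
\]
where
\[
\epsilon_n:=\frac{M(1+Mw_1)}{n\sigma^2}\int y^2e^{w_1y/(n\sigma^2)}\,\nu(dy)\longrightarrow0 .
\]
It\^o's formula holds for $C^1$ functions with an absolutely continuous derivative (\cite{P05}, Theorem IV.71). Since $\sigma>0$, the process $X$ spends no time in a Lebesgue null set. Therefore
\[
\mathcal E_s:=\phi(X_s)\exp\Big(-\frac1{\sigma^{2}}\Big[(\eta+\epsilon_n)(s-t)+w_1\int_t^s|\xi_u|\,du\Big]\Big)
\]
is a positive local supermartingale with $\mathcal E_t=1$. In particular, $\E(\log\mathcal E_{t+h})^+\le1$. Using this for both signs, together with Lemma~\ref{lem:basic}(i), we obtain
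\[
H(X_t,X_{t+h})\le\eta h+R,\qquad R\ge0,\qquad \E R\le w_1h\,\omega(h)+o(1).
\]

Let $B(y)=\int_0^y\alpha$ and $\Delta=X_{t+h}-X_t$. Inequality \eqref{action} holds for every real $D$, so we may apply it pathwise with $D=D_t$. This gives
\[
B(X_{t+h})-B(X_t)\ge b_t\Delta+2D_t\Delta-hD_t^2-\frac{\eta h}2-\Big(\frac{M^2}\eta+\frac12\Big)R-o(1).
\]
The function $B$ is $M$-Lipschitz for every $\alpha$. We may therefore replace $X$ by $\bar X$, and $\Delta$ by $hD_t$, at an expected cost $o(1)$. Thus
\[
\E\big[B(\bar X_{t+h})-B(\bar X_t)\big]\ge h\,\E[b_tD_t+D_t^2]-\eta h/2-Ch\,\omega(h)/\eta-o(1).
\]
By Lemma~\ref{lem:basic}(ii), the discounted mean of the left side is $o(1)$. Dividing by $h$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:steady}
Under Assumption~\ref{ass}, $\Vs_n\to\Pi$.
\end{theorem}

\begin{proof}
A constant $a^\circ\in[0,M)$ satisfies the conditions of Lemma~\ref{lem:track}, and the resulting policy is stock-based. Hence $\liminf\Vs_n\ge\Pi$.

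For the converse, all estimates below are uniform over stock-based policies. Put $a^h_t=h^{-1}\int_t^{t+h}a_s\,ds$ and $b^h=f*a^h$. Then $D=a^h-b^h$ and $|b^h-b|\le\omega(h)$. By Lemma~\ref{lem:basic}(ii),
\[
\av{2b^hD+D^2}=\av{(a^h)^2-(b^h)^2}\ge-o(1).
\]
Combining this with Lemma~\ref{lem:energy} gives
\[
\av{D^2}=2\av{b^hD+D^2}-\av{2b^hD+D^2}\le\eta+C'\omega(h)/\eta+o(1).
\]
Fix $s>0$ and take $h=s/m$ for an integer $m$. The triangle inequality and the shift bound give $\av{|\bar X_{\cdot+s}-\bar X|}\le s\av{D^2}^{1/2}+o(1)$. Letting $n\to\infty$, then $m\to\infty$, and then $\eta\to0$ shows that
\[
\av{|\bar X_{\cdot+s}-\bar X|}=o(1)\qquad\text{for every }s>0 .
\]
Since $\psi_j$ is uniformly continuous on $[0,M]$, dominated convergence now yields
\begin{align*}
\av{\psi_j(\bar X)\bar X}&=\int_0^\infty k(s)\av{\psi_j(\bar X)\,a_{\cdot-s}}ds
=\int_0^\infty k(s)\av{\psi_j(\bar X_{\cdot+s})\,a}ds+o(1)\\
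&=\av{\psi_j(\bar X)\,a}+o(1).
\end{align*}
By \eqref{upper}, $\limsup\Vs_n\le\Pi_j$. Let $j\to\infty$.
\end{proof}

\section{Conditions for Optimality}\label{sec:exact}

By Theorem~\ref{thm:steady}, stock-based pricing is asymptotically optimal exactly when $V_n\to\Pi$. The \emph{elasticity} of $\lambda$ is $x\lambda'(x)/\lambda(x)$, which is defined for almost every $x\in(0,M)$. It lies in $[0,\beta]$ almost everywhere if and only if $\lambda$ is nondecreasing and $\lambda(x)/x^\beta$ is nonincreasing on $(0,M]$. We first identify elasticities at which a small cycle can pay.

\begin{definition}
A number $\beta\in\R$ is \emph{exploitable} for $k$ if some bounded periodic Borel function $\varphi$ satisfies
\[
\Av|\varphi-\beta\,k*\varphi|<|1-\beta|\,\Av|k*\varphi| .
\]
\end{definition}

\begin{lemma}\label{lem:small}
Suppose that $\lambda$ is differentiable at $z\in(0,M)$ and that its elasticity $\beta$ at $z$ is exploitable. Then there are an admissible $\mu$ and a bounded continuous $r$ for which $\Pi=0<\liminf V_n$.
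\end{lemma}

\begin{proof}
Put $u_0=z/\lambda(z)\in(0,1)$ and $a^\circ=z+\tau\varphi$. Since $\min_{[z,M]}\lambda>z$, Lemma~\ref{lem:track} applies for small $\tau>0$. Uniformly in time,
\[
a^\circ-u_0\lambda(x^\circ)=\tau(\varphi-\beta k*\varphi)+o(\tau),\qquad
x^\circ-u_0\lambda(x^\circ)=\tau(1-\beta)k*\varphi+o(\tau).
\]
These two functions have the same mean. For small $\tau$, the first has the smaller mean absolute value, and hence the smaller mean positive part. Fix such a $\tau$. We have shown that
\begin{equation}\label{saving}
\Av c(x^\circ,a^\circ)<\Av c(x^\circ,x^\circ)
\end{equation}
when $\Gamma(u)=(u-u_0)^+$.

Mollify this function and add a small multiple of $u^2$. Inequality \eqref{saving} persists, and now $\Gamma$ is smooth with $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''>0$. The function $\Gamma(u)/u$ is smooth on $[0,1]$, vanishes at $0$, and has a positive derivative. Its inverse is therefore an admissible $\mu$. Finally, let $r(x)=c(x,x)$ on $[0,M]$ and extend $r$ continuously by constants. Then $\Pi=0$, and \eqref{saving} and Lemma~\ref{lem:track} give $\liminf V_n>0$.
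\end{proof}

We call $k$ a \emph{proper mixture} if $k(t)=\E[e^{-t/L}]$ for a nonconstant random variable $L>0$. The normalization of $k$ gives $\E L=1$.

\begin{lemma}\label{lem:exploit}
{\rm(i)} If $k(t)\not\equiv e^{-t}$, then some $\beta\in\R$ is exploitable.

{\rm(ii)} If $k$ has bounded support, then every $\beta\notin[0,1]$ is exploitable.

{\rm(iii)} If $k$ is a proper mixture, then every $\beta>1$ is exploitable.
\end{lemma}

\begin{proof}
Let $\hat k$ be the Fourier transform of $k$. If $\beta$ is not exploitable, testing with cosines gives
\begin{equation}\label{freq}
|1-\beta\hat k|\ge|1-\beta|\,|\hat k|,\qquad\text{that is,}\qquad 1-|\hat k|^2\ge2\beta\big(\operatorname{Re}\hat k-|\hat k|^2\big).
\end{equation}

{\it Step 1: proof of (i).} If \eqref{freq} holds for all $\beta$, then $\operatorname{Re}\hat k=|\hat k|^2$. By Fourier uniqueness, $k=Kk$ on $\R_+$, where
\[
K\varphi(t):=2\int_0^\infty k(s+t)\varphi(s)\,ds .
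\]
This is an integrated Cauchy equation of the kind studied by \cite{LR82}, and we solve it directly. Differentiating and integrating by parts gives $f=2k-Kf$. Hence $d:=f-k$ satisfies $Kd=-d$. By the symmetry of $K$,
\[
\int k|d|=\int k|Kd|\le\int k\,K|d|=\int k|d| .
\]
So for almost every $t$ with $k(t)>0$, the function $d$ has one sign almost everywhere on $\{s:k(s+t)>0\}$. Letting $t\downarrow0$ shows that $d$ has one sign on $\{k>0\}$, and it vanishes almost everywhere else. Since $\int d=0$, we get $k'=-k$.

{\it Step 2: a resolvent with one sign.} Suppose that $\beta\notin[0,1]$ is not exploitable. By \eqref{freq}, $1-\beta\hat k$ has no real zero. Wiener's lemma (\cite{GLS90}, Chapter 2) then gives $g\in L^1(\R)$ with
\begin{equation}\label{resolvent}
g=k+\beta\,k*g,\qquad \int g=\frac1{1-\beta}.
\end{equation}
We define $g$ pointwise by this equation. It is bounded, and it is continuous on $(-\infty,0)$ and on $[0,\infty)$.

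Let $\chi$ be a continuous probability density with compact support, and let $\chi_T$ be its $T$-periodization. The function $\varphi=\chi_T+\beta g*\chi_T$ satisfies $k*\varphi=g*\chi_T$ and $\varphi-\beta k*\varphi=\chi_T$. Therefore $|1-\beta|\int_0^T|g*\chi_T|\le1$. Let $T\to\infty$, and then let $\chi$ run through an approximate identity. We obtain $|1-\beta|\,\|g\|_1\le1$. In view of \eqref{resolvent}, this means that $(1-\beta)g\ge0$. When $\beta>1$, we write $u=-g$, so that
\begin{equation}\label{ueq}
u\ge0,\qquad u+k=\beta\,k*u,\qquad\int u=\frac1{\beta-1}.
\end{equation}

{\it Step 3: proof of (ii).} Write $\{k>0\}=[0,T)$. If $\beta<0$, then $g\ge0$ and $g+|\beta|k*g=k$. Thus $g=0$ on $(-\infty,0)$ and $k*g=0$ on $[T,\infty)$. These two facts force $g=0$ almost everywhere, which contradicts \eqref{resolvent}.

Now let $\beta>1$, and suppose that $u(t_0)>0$ for some $t_0>0$. Since $u=\beta k*u$ on $[T,\infty)$, positivity spreads to all $t>\max\{t_0,T\}$. Let $m>0$ be the minimum of $u$ over an interval of length $T$ in that half-line. Whenever $t\ge T$ and $u\ge m$ on $[t-T,t]$, we have $u(t)\ge\beta m>m$. By continuity, $u\ge m$ from that interval onward, which contradicts integrability. Hence $u=0$ on $(0,\infty)$. For $0<t<T$, equation \eqref{ueq} then gives
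\[
k(t)=\beta\int_t^Tk(s)u(t-s)\,ds\le\beta\|u\|_\infty(T-t)\,k(t),
\]
which is false for $t$ close to $T$.

{\it Step 4: proof of (iii).} For $s>0$, both $L$ and $e^{-s/L}$ are strictly increasing in $L$. Hence
\[
\bar k(s):=\int_s^\infty k=\E[Le^{-s/L}]>k(s).
\]
Put $U=\int_{-\infty}^0u$. Integrating \eqref{ueq} over $(-\infty,0)$ gives $(\beta-1)U=\beta\int_0^\infty u(-s)\bar k(s)\,ds$. Evaluating \eqref{ueq} at $0$ gives $\beta\int_0^\infty u(-s)k(s)\,ds\ge1$. Together these imply $(\beta-1)U>1$, which contradicts $\int u=1/(\beta-1)$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\item If $k(t)=e^{-t}$, or if the elasticity of $\lambda$ lies in $[0,1]$ almost everywhere, then $V_n-\Vs_n\to0$.
\item For every other curve $k$, there are admissible $\lambda$, $\mu$ and $r$, with $\lambda$ not necessarily monotone, such that
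\begin{equation}\label{fails}
\lim\Vs_n=0<\liminf V_n .
\end{equation}
\item If $k$ has bounded support, then for every $\lambda$ that violates the elasticity condition in {\rm(i)}, there are admissible $\mu$ and $r$ such that \eqref{fails} holds. The same is true if $k$ is a proper mixture and the elasticity exceeds $1$ on a set of positive measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Psi_j(x)=\int_0^x\psi_j$. If $k(t)=e^{-t}$, then $a-\bar X=\bar X'$. Integration by parts gives $\av{\psi_j(\bar X)(a-\bar X)}=\rho_n\av{\Psi_j(\bar X)}=o(1)$, so \eqref{upper} yields $\limsup V_n\le\Pi_j$.

Suppose instead that the elasticity lies in $[0,1]$. Because $\lambda$ is nondecreasing, for all $x,a\in[0,M]$,
\[
c_j(x,a)-c_j(x,x)=\int_x^a\Gamma_j'\Big(\frac y{\lambda(x)}\Big)dy\ge\int_x^a\Gamma_j'\Big(\frac y{\lambda(y)}\Big)dy=\Psi_j(a)-\Psi_j(x).
\]
Because $y/\lambda(y)$ is nondecreasing, $\Psi_j$ is convex. Lemma~\ref{lem:basic}(ii) gives $\av{\Psi_j(a)-\Psi_j(\bar X)}\ge-o(1)$. The first inequality in \eqref{upper} again yields $\limsup V_n\le\Pi_j$. Letting $j\to\infty$ and using Theorem~\ref{thm:steady} proves (i).

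For (ii), take an exploitable $\beta$ from Lemma~\ref{lem:exploit}(i). Choose a Lipschitz $\lambda:\R\to[2,4]$ that equals $4$ on $[2,\infty)$ and has $\lambda(1)=3$ and $\lambda'(1)=3\beta$. Then apply Lemma~\ref{lem:small} with $z=1$, together with Theorem~\ref{thm:steady}. Part (iii) follows in the same way from Lemma~\ref{lem:exploit}(ii) and (iii).
\end{proof}

\begin{remark}
The capped affine intensity in the numerical study of \cite{BYH26} has elasticity in $[0,1]$. Whenever it satisfies Assumption~\ref{ass}(ii), stock-based pricing is thus asymptotically optimal for every freshness curve. Part (iii) applies to a curve that is exponential up to an arbitrarily large age and then falls to zero. For curves that are neither of bounded support nor mixtures of exponentials, we do not determine the exact set of intensities for which stock-based pricing is optimal.
\end{remark}

\section{The Order of the Loss}\label{sec:order}

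In this section, privacy losses are uniform on an interval $[0,\bar p]$, so that $c(x,a)=\bar p\,a^2/\lambda(x)$. Fix $\beta\in(1,2)$ and put
\[
\gamma:=2-\beta,\qquad I_s:=\int_0^\infty k(t)^s\,dt .
\]
We have $I_\beta\le1$, and the Cauchy--Schwarz inequality gives $I_\gamma I_\beta\ge1$. If all privacy losses are divided by $G$, Theorem~\ref{thm:steady} shows that the limiting profit of stock-based pricing becomes
\[
\Pi(G):=\max_{0\le x\le M}\{r(x)-c(x,x)/G\}.
\]

\begin{definition}
Consider all markets that satisfy Assumption~\ref{ass} and have freshness curve $k$, uniform privacy losses, and elasticity in $[0,\beta]$ almost everywhere. Let $G(k,\beta)$ be the infimum of the numbers $G\ge1$ such that $\limsup V_n\le\Pi(G)$ in all these markets. Set $G(k,\beta)=\infty$ if there is no such number.
\end{definition}

The next inequality bounds the cost saving that any timing of purchases can achieve.

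\begin{lemma}\label{lem:weighted}
Suppose that $I_\gamma<\infty$. Let $\lambda:\R_+\to(0,\infty)$ be continuous and nondecreasing, with $\lambda(x)/x^\beta$ nonincreasing. Let $a\ge0$ be a bounded Borel function that vanishes on $(-\infty,0)$, and put $x=k*a$. There is a constant $C_\beta\ge1$, depending only on $\beta$, such that for every $T>0$,
\[
\int_0^T\frac{x^2}{\lambda(x)}\,dt\le C_\beta\,I_\gamma I_\beta\int_0^T\frac{a^2}{\lambda(x)}\,dt .
\]
\end{lemma}

\begin{proof}
We may set $a=0$ after time $T$ and then integrate over all of $\R_+$.

{\it Step 1: reduction to one weight.} We use the standard concave majorant of a quasi-concave function (cf.\ \cite{BS88}). The function $\varphi(v)=1/\lambda(v^{-1/\beta})$ is bounded and nondecreasing, and $\varphi(v)/v$ is nonincreasing. Hence $\tilde\varphi(v):=\inf_{u>0}\varphi(u)(1+v/u)$ is concave and nondecreasing, with $\varphi\le\tilde\varphi\le2\varphi$. A bounded function of this kind has the form
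\[
\tilde\varphi(v)=\tilde\varphi(0+)+\int_{(0,\infty)}\min\{1,v/L\}\,m(dL)
\]
for a positive measure $m$. The desired inequality is linear in $1/\lambda$. At the cost of a factor $2$, it therefore suffices to treat $\lambda\equiv1$ and $\lambda(x)=\max\{1,Lx^\beta\}$. The first case is Young's inequality. In the second, rescaling $a$ reduces to $L=1$.

From now on, we use only that $k$ is a nonincreasing probability density. The change of time $k\mapsto\tau k(\tau\,\cdot)$ preserves this property and the product $I_\gamma I_\beta$. So we may assume that $I_\beta=1$ and $I_\gamma\ge1$.

{\it Step 2: splitting the purchases.} Put $Q=\int a^2/\lambda(x)$ and
\[
a_1=a{\bf1}_{\{x\le1\}},\qquad a_2=a{\bf1}_{\{x>1\}},\qquad x_1=k*a_1,\qquad x_2=k*a_2 .
\]
Young's inequality gives $\int x_1^2\le\int a_1^2\le Q$. The function $S(x):=x^2/\lambda(x)=\min\{x^2,x^\gamma\}$ is increasing and satisfies $S(2x)\le4S(x)$. It is bounded by the concave increasing function $\Theta(x):=\min\{x,x^\gamma\}$. Therefore
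\begin{equation}\label{split}
\int S(x)\le4Q+4\int\Theta(x_2).
\end{equation}

{\it Step 3: a discrete inequality.} For $i\ge0$, let $Q_i$, $d_i$ and $v_i$ be the integrals of $a^2/\lambda(x)$, $x_1^2$ and $a_2$, respectively, over $[i,i+1]$. Define $\ell_0=\ell_1=1$ and $\ell_i=k(i-1)$ for $i\ge2$. This sequence is nonincreasing, with $\sum\ell_i\le3$ and $\sum\ell_i^\gamma\le3I_\gamma$. Minkowski's inequality gives
\[
\|x_2\|_{L^\beta(i,i+1)}\le y_i:=(\ell*v)_i .
\]
On $\{x>1\}$, we have $\lambda(x)=x^\beta\le4(x_1^2+x_2^\beta)$. By the Cauchy--Schwarz inequality, $v_i^2\le4Q_i(d_i+y_i^\beta)$. Writing $s_i=Q_i+d_i$, we obtain
\[
v_i\le s_i+2Q_i^{1/2}y_i^{\beta/2}\le s_i+\tfrac16(144Q_i)^{1/\gamma}+\tfrac16y_i .
\]
For the last step, note that $2Q_i^{1/2}y_i^{\beta/2}>y_i/6$ implies $y_i<(144Q_i)^{1/\gamma}$.

Convolve with $\ell$ and iterate. Since $y$ is bounded and $\sum\ell_i/6\le1/2$, this yields
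\begin{equation}\label{iterate}
y_i\le\sum_{m=0}^ig_{i-m}\big(6s_m+(144Q_m)^{1/\gamma}\big),\qquad g:=\sum_{j\ge1}6^{-j}\ell^{*j},
\end{equation}
and $\sum g_i\le1$.

{\it Step 4: summation.} If $j$ nonnegative integers add up to $i$, one of them is at least $\lceil i/j\rceil$. Hence $(\ell^{*j})_i\le j\,3^{j-1}\ell_{\lceil i/j\rceil}$. Because $\gamma<1$, it follows that
\[
\sum_ig_i^\gamma\le\sum_{j\ge1}j^{\gamma}2^{-j\gamma}\,j\sum_i\ell_i^\gamma\le3I_\gamma\sum_{j\ge1}j^22^{-j\gamma}.
\]
Jensen's inequality gives $\int_i^{i+1}\Theta(x_2)\le\Theta(y_i)$. The function $\Theta$ is subadditive, so \eqref{iterate} implies
\[
\Theta(y_i)\le\sum_{m=0}^i\big(6g_{i-m}s_m+144\,g_{i-m}^\gamma Q_m\big).
\]
Summing over $i$ and using $\sum s_m\le2Q$, we get
\[
\int\Theta(x_2)\le12Q+432\,I_\gamma\,Q\sum_{j\ge1}j^22^{-j\gamma}.
\]
Together with \eqref{split} and $I_\gamma\ge1$, this proves the lemma.
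\end{proof}

\begin{theorem}\label{thm:order}
For every $\beta\in(1,2)$ and every curve $k$ satisfying Assumption~\ref{ass}{\rm(i)},
\[
\frac{(2-\beta)^2}{12}\,I_{2-\beta}\,I_\beta\ \le\ G(k,\beta)\ \le\ C_\beta\,I_{2-\beta}\,I_\beta .
\]
In particular, $G(k,\beta)$ is finite if and only if $k^{2-\beta}$ is integrable.
\end{theorem}

\begin{proof}
{\it Step 1: upper bound.} Assume that $I_\gamma<\infty$ and put $G=C_\beta I_\gamma I_\beta$. Since $\bar X\le M$, we may apply Lemma~\ref{lem:weighted} to each path, with $\lambda$ extended by the constant $M$ beyond $M$. Integrating the result against $\rho_n^2e^{-\rho_nT}dT$ and taking expectations gives $\av{c(\bar X,\bar X)}\le G\av{c(\bar X,a)}$. By Lemma~\ref{lem:basic}(i), every policy satisfies
\[
\mathcal J_n(a)=\av{r(\bar X)-c(\bar X,a)}+o(1)\le\Pi(G)+o(1).
\]

{\it Step 2: a single campaign.} Write $I_s(t)=\int_0^tk^s$. Choose the inflow whose cumulative volume is $I_\beta(t)^{2/\gamma}$, namely
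\[
a(t)=\frac2\gamma\,I_\beta(t)^{2/\gamma-1}k(t)^\beta,\qquad t\ge0 .
\]
It is bounded. Since $k$ is nonincreasing, $x=k*a$ satisfies $x(t)\ge k(t)I_\beta(t)^{2/\gamma}$. Therefore
\[
\int_{\{a>0\}}\frac{a^2}{x^\beta}\le\frac{4I_\beta}{\gamma^2},\qquad
\int_0^\infty x^\gamma\ge\int_0^\infty k(t)^\gamma I_\beta(t)^2\,dt .
\]
The last integral is infinite if $I_\gamma=\infty$. Otherwise, the monotonicity of $k^{\beta-\gamma}$ gives $I_\beta(t)/I_\beta\ge I_\gamma(t)/I_\gamma$, so the integral is at least $I_\beta^2I_\gamma/3$.

Now fix any $G$ with $1\le G<\gamma^2I_\gamma I_\beta/12$; if there is none, the lower bound is trivial. By monotone convergence, there are $T<\infty$ and $\epsilon>0$ such that
\begin{equation}\label{gain}
\frac1G\int_0^T\frac{x^2}{(\epsilon+x)^\beta}\,dt>\frac{4I_\beta}{\gamma^2}\ge\int_0^T\frac{a^2}{(\epsilon+x)^\beta}\,dt .
\end{equation}

{\it Step 3: lower bound.} Let $a_+=\sup a$, and choose $\bar p$ so large that $\bar p\,\epsilon^\beta>a_+$. Define
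\[
\lambda(y)=\bar p\,\big(\epsilon+\min\{y^+,a_+\}\big)^\beta .
\]
This function exceeds $a_+$ everywhere, satisfies Assumption~\ref{ass}(ii), and has elasticity in $[0,\beta]$. Let $r(y)=c(y,y)/G$ on $[0,M]$, extended continuously by constants. Then $\Pi(G)=0$.

Let $a^\circ$ be the $T$-periodic extension of the restriction of $a$ to $[0,T)$. We have $x\le x^\circ\le a_+$ on $[0,T)$. The function $y^2(\epsilon+y)^{-\beta}$ is increasing in $y$, and $(\epsilon+y)^{-\beta}$ is decreasing. So \eqref{gain} implies $\Av[r(x^\circ)-c(x^\circ,a^\circ)]>0$. Lemma~\ref{lem:track}, with $a_-=0$, gives $\liminf V_n>\Pi(G)$. Hence no such $G$ qualifies in the definition of $G(k,\beta)$.
\end{proof}

\section{Examples}\label{sec:examples}

Consider first the power-law curves $k(t)=(1+t/m)^{-m-1}$ with $m>0$. For $\beta\in(1,2)$, Theorem~\ref{thm:order} gives
\[
G(k,\beta)=\infty\quad\Longleftrightarrow\quad\beta\ge2-\frac1{m+1}.
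\]
At or above this threshold, no fixed reduction in privacy losses compensates for stock-based pricing in all markets.

Next, suppose that a small fraction $w\in(0,1/2)$ of each batch is durable, so that
\begin{equation}\label{two}
k_w(t)=(1-w)e^{-2(1-w)t}+we^{-2wt}.
\end{equation}
Here $I_\beta$ is of order $1$ and $I_{2-\beta}$ is of order $w^{1-\beta}$, with constants depending only on $\beta$. Thus $G(k_w,\beta)$ grows like the ratio of the two depreciation rates raised to the power $\beta-1$.

The profit functions in the preceding lower bounds were tuned so that every steady state breaks even. This tuning is not needed. We now fix $r(x)=x^+/(1+x^+)$, which comes from the saturating quality function of \cite{BYH26} with constant consumer traffic and constant operating cost. Since $r<1$, no policy earns more than $1$.

\begin{theorem}\label{thm:example}
Let $\beta\in(1,2)$ and $\epsilon\in(0,1)$, and let $\nu$, $\rho_n$ and $\sigma_n$ be as in Assumption~\ref{ass}. There is an admissible market with $r(x)=x^+/(1+x^+)$, a curve of the form \eqref{two}, uniform privacy losses, and elasticity in $[0,\beta]$, such that for all large $n$,
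\[
\Vs_n\le\epsilon\qquad\text{and}\qquad V_n\ge1-\epsilon .
\]
\end{theorem}

\begin{proof}
For a large number $R$, set
\[
w=R^{-(3-\beta)/2},\qquad\lambda(x)=2R\big(1+\min\{x^+,R\}\big)^\beta,\qquad\bar p=2R/\epsilon .
\]
Assumption~\ref{ass} holds. For $x\in[0,M]$,
\[
c(x,x)\ge\frac{x^2}{\epsilon(1+x)^2}=\frac{r(x)^2}{\epsilon}.
\]
Hence $\Pi\le\epsilon/4$, and Theorem~\ref{thm:steady} gives the first inequality.

Let $a^\circ$ have period $1/w$, which exceeds $\log R$ for large $R$. On each period, set $a^\circ(t)=e^t$ for $0\le t\le\log R$ and $a^\circ(t)=0$ afterwards. Since $\lambda>R$, Lemma~\ref{lem:track} applies with $a_-=0$ and $a_+=R$.

We have $k_w(t)\ge e^{-2t}$. During a campaign, this gives $x^\circ(t)\ge(e^t-e^{-2t})/3$, and so $1+x^\circ(t)\ge e^t/3$. Therefore
\[
\Av c(x^\circ,a^\circ)\le\frac{9w}{\epsilon}\int_0^{\log R}e^{(2-\beta)t}\,dt\le\frac{9\,R^{-(\beta-1)/2}}{\epsilon(2-\beta)}\longrightarrow0\qquad\text{as }R\to\infty .
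\]
At any time, a complete campaign of volume $R-1$ has taken place within the last $2/w$ time units. Its durable part alone gives $x^\circ\ge e^{-4}w(R-1)$. This bound tends to infinity because $wR=R^{(\beta-1)/2}$. Thus $\Av[r(x^\circ)-c(x^\circ,a^\circ)]\to1$ as $R\to\infty$. Fixing $R$ large enough and applying Lemma~\ref{lem:track} proves the second inequality.
\end{proof}

The markets in Theorem~\ref{thm:example} differ from those of \cite{BYH26} in having a second depreciation rate and in lying in the patient, large-market regime. In that regime, an elasticity bound of $1$ makes the stock a sufficient basis for pricing under every freshness curve. Any larger bound admits markets in which pricing on the stock forfeits almost all the profit, while a periodic acquisition schedule recovers it.

\begin{thebibliography}{99}

\bibitem[Benhabib and Rustichini(1991)]{BR91} Benhabib, J. and A. Rustichini (1991): Vintage capital, investment, and growth. {\it J. Econom. Theory} 55, 323--339.

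\bibitem[Bennett and Sharpley(1988)]{BS88} Bennett, C. and R. Sharpley (1988): {\it Interpolation of Operators}. Academic Press, Boston.

\bibitem[Bielecki et al.(2026)]{BMY26} Bielecki, T.R., T. Mastrolia and H. Yan (2026): Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151.

\bibitem[Bittanti et al.(1973)]{BFG73} Bittanti, S., G. Fronza and G. Guardabassi (1973): Periodic control: A frequency domain approach. {\it IEEE Trans. Automat. Control} 18, 33--38.

\bibitem[Bo et al.(2026)]{BYH26} Bo, L., D. Yang and Y. Huang (2026): Dynamic pricing for a two-sided data market platform. arXiv:2607.17119.

\bibitem[Davies(1987)]{D87} Davies, E.B. (1987): Explicit constants for Gaussian upper bounds on heat kernels. {\it Amer. J. Math.} 109, 319--333.

\bibitem[Dockner and Feichtinger(1993)]{DF93} Dockner, E.J. and G. Feichtinger (1993): Cyclical consumption patterns and rational addiction. {\it Amer. Econom. Rev.} 83, 256--263.

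\bibitem[Feinberg(1992)]{F92} Feinberg, F.M. (1992): Pulsing policies for aggregate advertising models. {\it Marketing Sci.} 11, 221--234.

\bibitem[Gripenberg et al.(1990)]{GLS90} Gripenberg, G., S.-O. Londen and O. Staffans (1990): {\it Volterra Integral and Functional Equations}. Cambridge University Press, Cambridge.

\bibitem[Hartl(1987)]{H87} Hartl, R.F. (1987): A simple proof of the monotonicity of the state trajectories in autonomous control problems. {\it J. Econom. Theory} 41, 211--215.

\bibitem[Khabou and Talbi(2025)]{KT25} Khabou, M. and M. Talbi (2025): Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294.

\bibitem[Lau and Rao(1982)]{LR82} Lau, K.-S. and C.R. Rao (1982): Integrated Cauchy functional equation and characterizations of the exponential law. {\it Sankhy\=a Ser. A} 44, 72--90.

\bibitem[Londen(1973)]{L73} Londen, S.-O. (1973): On a nonlinear Volterra integral equation. {\it J. Differential Equations} 14, 106--120.

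\bibitem[Protter(2005)]{P05} Protter, P.E. (2005): {\it Stochastic Integration and Differential Equations}, 2nd edition. Springer, Berlin.

\bibitem[Valavi et al.(2022)]{V22} Valavi, E., J. Hestness, N. Ardalani and M. Iansiti (2022): Time and the value of data. arXiv:2203.09118.

\end{thebibliography}

\end{document}
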